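\documentclass{article}
\usepackage{natbib,fullpage,parskip,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\AAA}{\mathcal A}
\newcommand{\BBB}{\mathcal B}
\newcommand{\MMM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb E}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\tO}{\widetilde O}

\title{On the Sample Complexity of Learning Axis-Aligned Rectangles\\ from a Private Summary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
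Sadigurschi and Stemmer showed that axis-aligned rectangles over a grid $X^d$ can be privately learned from a sample whose size is linear in $d$ and almost independent of $|X|$, where composition gives $d^{1.5}$. Their algorithm reads only the positive examples, and its output is accurate whatever the negative examples turn out to be.

We prove that this saving does not survive noise. Suppose that the best rectangle may err with probability $\eta$, for an arbitrarily small constant $\eta$ or even for $\eta=d^{-o(1)}$. Then a private summary of the positive examples, from which one can later predict noticeably better than a random guess, requires $d^{1.5-o(1)}$ examples. This holds over $\{0,1\}^d$ and for improper learners. Both the exponent and the range of $\eta$ are optimal, as $\tO((d+\sqrt\eta\,d^{1.5})\log^*|X|)$ examples suffice. We also show that the earlier bound $\min\{d\log|X|,\,d^{1.5}\}$ is tight, up to lower order factors, for privately covering the class using unlabeled data. Our proofs use a Ruzsa--Szemer\'edi graph to pack $d^{1-o(1)}$ fingerprinting instances onto the same $d$ axes, so that all of them can be read by rectangles that contain almost all of the data.
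\end{abstract}

\section{Introduction}

An algorithm is differentially private if the distribution of its output hardly depends on any one record of its input. The output may then be published and reused, at no further cost to privacy, for purposes that were unknown when it was computed.

\begin{definition}[\citet{DMNS06}]
Two datasets of size $n$ are \emph{neighboring} if one is obtained from the other by replacing a single record. An algorithm $\AAA$ is $(\eps,\delta)$-\emph{differentially private} if $\Pr[\AAA(S)\in F]\le e^\eps\Pr[\AAA(S')\in F]+\delta$ for all neighboring $S,S'$ and all events $F$.
\end{definition}

Axis-aligned rectangles over a finite grid $X^d$ are a basic test case for private learning \citep{KLNRS08}. Each face of the rectangle must be located up to mass about $1/d$. A record may influence all of the faces, so the composition theorem charges another factor of $\sqrt d$, for a total of $d^{1.5}$ examples. \citet{SS21} removed this factor by deleting records once they are exposed. This work studies the limits of that phenomenon.

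\begin{question}
For which tasks on axis-aligned rectangles can the cost of composition be avoided?
\end{question}

\subsection{Existing and New Results}

In the introduction we treat the accuracy and $\eps$ as constants, take $\delta\le1/\sqrt d$, and suppress logarithms of $1/\delta$.

Two approaches preceded \citet{SS21}. The generic learner of \citet{KLNRS08} selects among all rectangles, using $O(d\log|X|)$ examples. Alternatively, one can treat each axis separately and use composition, as was first done by \citet{BNS13}. This leads to $\tO(d^{1.5})$ examples, times a function of $\log^*|X|$. Sadigurschi and Stemmer obtained $\tO(d(\log^*|X|)^{1.5})$, and \citet{CLNSS23} improved this to $\tO(d\log^*|X|)$. A lower bound of $\Omega(d\log^*|X|)$ was proved by \citet{BNSV15} for proper learners, and recently by \citet{DS26} for all learners. So the PAC sample complexity is known up to logarithmic factors.

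However, the algorithm of Sadigurschi and Stemmer does more than PAC learning. It reads only the \emph{positive} examples, and it returns a rectangle inside their bounding box. A hospital can run it once on its patients and publish the result. The result then separates the patients from every control population that is cut off from them by a rectangle, although the hospital never saw these populations.

We call such a scheme a \emph{two-stage learner}. The first stage publishes a private summary, of any form, of the positive examples. The second stage is given the summary and the exact distribution of the negative examples, and it outputs any hypothesis. The algorithm of Sadigurschi and Stemmer is a two-stage learner provided that some rectangle classifies perfectly. Without privacy this assumption is not needed, as $O(d)$ raw examples form a good summary.

\begin{question}
Is there a private two-stage learner with sample complexity nearly linear in $d$ that works whenever some rectangle is correct on $99.99\%$ of the examples?
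\end{question}

The answer is negative, and the entire cost of composition comes back.

\begin{theorem}[informal]\label{thm:inf1}
Let $\eta,\gamma\ge d^{-o(1)}$. Suppose that a private two-stage learner over $\{0,1\}^d$ has error at most $1/2-\gamma$ whenever some rectangle has error at most $\eta$. Then its sample complexity is at least $d^{1.5-o(1)}$.
\end{theorem}

All three ingredients are needed. Over $\{0,1\}^d$, a sample of size $\tO(d)$ suffices if there is no privacy requirement, or if there is no noise, or if the negative distribution is known in the first stage (by the generic learner). The range of $\eta$ is also the right one, since any polynomially small noise rate allows a polynomial saving.

\begin{theorem}[informal]\label{thm:inf2}
Noise rate $\eta$ can be tolerated by a private two-stage learner with sample complexity $\tO((d+\sqrt\eta\,d^{1.5})\log^*|X|)$.
\end{theorem}

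Our second lower bound involves no noise. The learner of \citet{BNS13} first discretizes the axes, without using the labels, and then selects among the rectangles of the coarse grid. More generally, one can use the unlabeled points to publish a \emph{cover}: a list of $2^B$ hypotheses, one of which is likely to be close to the target. The generic learner then selects from the list using $O(B)$ examples. Without privacy, $O(d)$ points yield a cover with $B=O(d)$. With privacy, the two bounds that Sadigurschi and Stemmer bypassed turn out to be the only options.

\begin{theorem}[informal]\label{thm:inf3}
If a private algorithm produces a cover of size $2^B$ for rectangles over $X^d$ from $n$ unlabeled points, then $B\ge d^{1-o(1)}\log|X|$ or $n\ge d^{1.5-o(1)}$.
\end{theorem}

Both alternatives are attained, by the list of all rectangles and by the coarse grid, respectively.

To our knowledge, no lower bound polynomially larger than $d$ was known for either task. The closest result is that of \citet{BUV14}, who showed that estimating the mass of \emph{all} rectangles in $\{0,1\}^d$, up to a sufficiently small additive constant, requires $\widetilde\Omega(d^{1.5})$ examples. Theorem~\ref{thm:inf1} implies that $d^{1.5-o(1)}$ examples are required just to tell the rectangles of mass at least $0.99$ from those of mass at most $0.01$. It also implies that privately releasing a coverage function requires additive error $d^{1.5-o(1)}$, even when a multiplicative error of $d^{o(1)}$ is allowed (Corollary~\ref{cor:gap}).

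\subsection{Baseline Lower Bound using Fingerprinting}

We recall the idea of \citet{BUV14}. By the fingerprinting method, a group of records that reveals the biases of $K$ independent attributes must contain about $\sqrt K$ records. So $N$ groups that each reveal $K$ biases must contain about $N\sqrt K$ records. Take $N=K=d/2$, with one indicator axis per group, and with $K$ attribute axes that all groups share. A rectangle can count the ones in a given attribute within any given set of groups. Accurate counts of this kind determine most of the biases, which gives the bound $d^{1.5}$.

These rectangles leave out a constant fraction of the data. We need to extract the same information from rectangles that leave out only an $\eta$ fraction, using a learner that is barely better than a random guess. Two natural ideas do not work.

\paragraph{Failed Attempt \#1.} Move all but an $\eta$ fraction of the mass to a dummy point that lies in all the relevant rectangles. The noise is now small. But the hard part of the distribution is equally small, so the learner can ignore it.

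\paragraph{Failed Attempt \#2.} Create $K$ learning tasks, where task $v$ reads attribute $v$ of every group at once, and give each (group, task) pair its own axes. Now different groups do not interfere. But this uses at least $NK$ axes, so the bound $N\sqrt K$ is at most $d$. To gain anything, every axis has to be shared by many groups. Then a face that is placed in order to read one group may cut off all the other groups on that axis. If the sharing is arranged at random, the faces of a single task cut off nearly all of the data.

\subsection{Our Solution -- A Technical Overview}

We accept these collisions, and arrange for all the collisions of a task to fall on the same few groups. These groups are the noise of that task.

Consider a bipartite graph between the groups and the tasks, where an edge $(u,v)$ means that task $v$ reads group $u$. Color every edge by the block of axes it uses. We need three properties.
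\begin{enumerate}
\item Every task is adjacent to almost all groups, so the noise is small.
\item If $(u,v)$ and $(u',v')$ are distinct edges of the same color, then $(u',v)$ is not an edge. That is, task $v$ gives up on every group that it might cut off by accident.
\item The number of colors is not much larger than the number of groups or of tasks.
\end{enumerate}
This asks for a nearly complete graph that decomposes into few induced matchings. Such graphs were constructed by \citet{AMS12}, building on \citet{FL12}. They have been used in coded caching \citep{STD17}, and related graphs give lower bounds on the size of non-private sketches for hypergraph cuts \citep{KKTY21}.

We must also make an \emph{improper} hypothesis reveal something. On the edge $(u,v)$, every record of group $u$ carries one of $s$ symbols, drawn from a hidden distribution that is concentrated on one symbol. The negative examples of task $v$ are drawn like the positive ones, except that their symbols on the edges of $v$ are uniform. A rectangle separates the two by accepting only the likely symbols. Conversely, any hypothesis with an advantage must favor the likely symbols.

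This negative distribution gives away the hidden distributions of the other tasks. That does no harm, because the fingerprinting argument only requires that the guess for an edge is made without knowing the distribution of that same edge.

\begin{remark}
As in \citet{SS21}, we work with rectangles placed at the origin. This only strengthens the lower bounds. The upper bound extends to all rectangles by adding a reversed copy of every axis.
\end{remark}

\section{Preliminaries}

\paragraph{Notations.} Let $X=\{0,\dots,|X|-1\}$. For $q\in X^d$, let $R_q=\{x\in X^d: x_i\le q_i\text{ for all }i\}$. We identify a set with its indicator function, and write $P(h)=\Pr_{x\sim P}[h(x)=1]$. Throughout, $0<\eps\le1$ and $n\ge1$. The notation $\tO$ hides factors polylogarithmic in $d,\log^*|X|,1/\alpha,1/\eps$ and $1/\delta$. Given a distribution $P$ of positive examples and a distribution $Q$ of negative examples, let
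\[
\err_{P,Q}(h)=\tfrac12(1-P(h))+\tfrac12Q(h),\qquad \opt(P,Q)=\min_q\err_{P,Q}(R_q).
\]

\begin{definition}[Two-stage learner]
A \emph{two-stage learner} with sample complexity $n$ is a pair of randomized algorithms $(\AAA,\BBB)$. Algorithm $\AAA$ maps $n$ points of $X^d$ to a summary. Algorithm $\BBB$ maps a summary and a distribution over $X^d$ to a function $h:X^d\to\{0,1\}$. The learner is \emph{$(\eps,\delta)$-private} if $\AAA$ is. It is \emph{$(\eta,\alpha)$-accurate} if, for all $P,Q$ with $\opt(P,Q)\le\eta$,
\[
\Ex_{S\sim P^n}\big[\err_{P,Q}\big(\BBB(\AAA(S),Q)\big)\big]\le\alpha .
\]
\end{definition}

\begin{definition}[Covering algorithm]
An algorithm $\AAA$ is \emph{$(\alpha,B)$-covering} with sample complexity $n$ if it maps $n$ points of $X^d$ to a nonempty list of at most $2^B$ functions $X^d\to\{0,1\}$, and for every $P$ and every $q$,
\[
\Ex_{S\sim P^n}\Big[\min_{h\in\AAA(S)}\ \Pr_{x\sim P}[h(x)\ne R_q(x)]\Big]\le\alpha .
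\]
\end{definition}

Both expectations include the coins of the algorithms. The list is not required to be good for all rectangles at once, so it is a non-uniform cover in the sense of \citet{HKLM22}.

\paragraph{The Dirichlet distribution.} Let $\Dir_s(\kappa)$ be the Dirichlet distribution over probability vectors on $[s]$, with all parameters equal to $\kappa/s$. Let $p\sim\Dir_s(\kappa)$, and let $\sigma_1,\sigma_2,\dots$ be independent draws from $p$. We use the standard formula
\begin{equation}\label{eq:post}
\Ex[p(a)\mid\sigma_1,\dots,\sigma_r]=\frac{|\{j\le r:\sigma_j=a\}|+\kappa/s}{r+\kappa}.
\end{equation}
If the first $j$ draws are equal, then by \eqref{eq:post} the next one differs from them with probability at most $\kappa/j$. Hence, for $r\ge1$,
\begin{equation}\label{eq:equal}
\Pr[\sigma_1,\dots,\sigma_{r+1}\text{ are not all equal}]\le\kappa(1+\ln r).
\end{equation}

\section{The Construction}\label{sec:construction}

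We use the following bipartite variant of the graphs of \citet{AMS12}. It is proved in Appendix~\ref{app:graph}.

\begin{claim}\label{claim:graph}
There is a universal constant $\lambda_0\ge3$ with the following property. Let $\zeta\in(0,1/2]$, and suppose that $\lambda=\ln d/\ln(2/\zeta)\ge\lambda_0$. Then there are a bipartite graph $(U,V,E)$ and a coloring $\chi:E\to[M]$ such that
\begin{enumerate}[label=(\roman*)]
\item every $v\in V$ has at least $(1-\zeta)|U|$ neighbors;
\item if $(u,v)$ and $(u',v')$ are distinct edges of the same color, then $(u',v)\notin E$;
\item $M\lceil1/\zeta\rceil\le d$ and $|U|\ge|V|\ge d^{1-20/\ln\lambda}$.
\end{enumerate}
\end{claim}

The construction has two parameters, $\zeta$ and $\kappa>0$. Fix a graph as above, and let $N=|U|$, $K=|V|$ and $s=\lceil1/\zeta\rceil$. We write $E_u$ and $E_v$ for the sets of edges at $u\in U$ and at $v\in V$. We name $Ms$ of the axes by the pairs in $[M]\times[s]$. All our points are zero on the remaining axes.

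By (ii), the edges at any one vertex have distinct colors. Moreover, if distinct edges $(u',v)$ and $(u,v')$ have the same color, then $(u,v)\notin E$. Therefore,
\begin{equation}\label{eq:isolate}
\chi(E_u)\cap\chi(E_v)=\{\chi(e)\}\qquad\text{for every edge }e=(u,v).
\end{equation}

\begin{center}\fbox{\parbox{0.92\textwidth}{
\textbf{The hard distribution}
\begin{enumerate}
\item For every $e\in E$, independently draw $p_e\sim\Dir_s(\kappa)$. Let $p=(p_e)_{e\in E}$.
\item A \emph{record} is a tuple $z=(u,(\sigma_e)_{e\in E_u})$. To draw one, choose its \emph{group} $u\in U$ uniformly, and then draw its \emph{symbols} $\sigma_e\sim p_e$ independently.
\item The dataset $S=(z_1,\dots,z_n)$ consists of $n$ records, drawn independently given $p$.
\end{enumerate}}}\end{center}

Let $\MMM$ be an algorithm whose input is $S$. A \emph{guess} for the edge $e$ is a function $f_e:[s]\to[0,1]$ that is computed from $\MMM(S)$, from $(p_{e'})_{e'\ne e}$, and from independent coins. Its \emph{advantage} is
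\[
\adv_e=\sum_{a\in[s]}f_e(a)\big(p_e(a)-1/s\big).
\]
In Section~\ref{sec:privacy} we show that privacy limits the total advantage.

\begin{lemma}\label{lem:privacy}
If $\MMM$ is $(\eps,\delta)$-differentially private, then every family of guesses satisfies
\[
\kappa\sum_{e\in E}\Ex[\adv_e]\le n\big(\eps\sqrt K+2\delta K\big).
\]
\end{lemma}

In Section~\ref{sec:utility} we show that both of our tasks produce a large advantage. Let $\eta,\gamma\in(0,1/2]$.

\begin{lemma}\label{lem:learner}
Let $\zeta=\kappa=\eta\gamma/8$. Suppose that there is an $(\eps,\delta)$-private $(\eta,1/2-\gamma)$-accurate two-stage learner with sample complexity $n$. Then there are an $(\eps,\delta)$-differentially private $\MMM$ and guesses with $\sum_e\Ex[\adv_e]\ge\gamma NK$.
\end{lemma}

\begin{lemma}\label{lem:cover}
Let $\zeta=\gamma/8$, $\kappa=\gamma/(8(1+\ln n))$ and $\ell=\lfloor\log_2|X|\rfloor$. Suppose that $\ell\ge16\ln(s+1)/\gamma^2$, that $B\le\gamma^2N\ell/16$, and that there is an $(\eps,\delta)$-differentially private $(1/2-\gamma,B)$-covering algorithm with sample complexity $n$. Then the conclusion of Lemma~\ref{lem:learner} holds.
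\end{lemma}

By Lemma~\ref{lem:privacy} and Claim~\ref{claim:graph}(iii), a total advantage of $\gamma NK$ implies
\begin{equation}\label{eq:master}
n\ \ge\ \frac{\kappa\gamma N}{3}\min\Big\{\frac{\sqrt K}{\eps},\frac1\delta\Big\}\ \ge\ \frac{\kappa\gamma}{3}\,d^{1-30/\ln\lambda}\min\Big\{\frac{\sqrt d}{\eps},\frac1\delta\Big\}.
\end{equation}
Our two lower bounds follow.

\begin{theorem}\label{thm:main}
Let $|X|\ge2$ and $\eta,\gamma\in(0,1/2]$, and suppose that $\lambda=\ln d/\ln(16/(\eta\gamma))\ge\lambda_0$. Every $(\eps,\delta)$-private $(\eta,1/2-\gamma)$-accurate two-stage learner over $X^d$ has sample complexity
\[
n\ \ge\ d^{1-32/\ln\lambda}\cdot\min\big\{\sqrt d/\eps,\ 1/\delta\big\}.
\]
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:learner} and \eqref{eq:master}, noting that $\kappa\gamma/3\ge(\zeta/2)^2=d^{-2/\lambda}$.
\end{proof}

If $\eta,\gamma\ge d^{-o(1)}$ then $\lambda\to\infty$, which gives Theorem~\ref{thm:inf1}. For constant $\eta,\gamma$ and $\delta\le\eps/\sqrt d$, the bound is $d^{1.5-O(1/\log\log d)}/\eps$.

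\begin{theorem}\label{thm:cover}
For every $\gamma\in(0,1/2]$ there is a constant $C$ such that the following holds for all $d,|X|\ge C$. Every $(\eps,\delta)$-differentially private $(1/2-\gamma,B)$-covering algorithm with sample complexity $n$ satisfies
\[
B\ge d^{1-C/\ln\ln d}\log_2|X|\qquad\text{or}\qquad n(1+\ln n)\ge d^{1-C/\ln\ln d}\cdot\min\big\{\sqrt d/\eps,\ 1/\delta\big\}.
\]
\end{theorem}
\begin{proof}
Take $\zeta=\gamma/8$. For large $C$ we have $\lambda\ge\max\{\lambda_0,\sqrt{\ln d}\}$ and $\ell\ge16\ln(s+1)/\gamma^2$. If $B>\gamma^2N\ell/16$, then the first alternative holds by Claim~\ref{claim:graph}(iii). Otherwise, Lemma~\ref{lem:cover} and \eqref{eq:master} give the second.
\end{proof}

For a dataset $S$ of points in $\{0,1\}^d$, let $F_S(q)$ be the number of points outside $R_q$. This is the coverage function that counts the points having a one somewhere in the set $\{i:q_i=0\}$.

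\begin{corollary}\label{cor:gap}
Consider $(1,1/\sqrt d)$-differentially private algorithms over $\{0,1\}^d$.
\begin{enumerate}[label=(\alph*)]
\item Let $d^{-o(1)}\le c<1/2$. Suppose that for every $P$, given $S\sim P^n$, an algorithm publishes a family that with probability $2/3$ contains all rectangles of mass at least $1-c$ and none of mass at most $c$. Then $n\ge d^{1.5-o(1)}$.
\item Let $1\le t\le d^{o(1)}$. Suppose that for datasets of every size, an algorithm publishes $\hat F$ such that with probability $3/4$ we have $F_S/t-\Delta\le\hat F\le tF_S+\Delta$ everywhere. Then $\Delta\ge d^{1.5-o(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Let $\BBB$ output a published rectangle $R$ with $Q(R)\le c/4$, or the zero function if there is none. If $\opt(P,Q)\le c/8$ and the family is correct, then the optimal rectangle qualifies, and the output $h$ has $P(h)>c$. So $\Ex[P(h)-Q(h)]\ge2c/3-c/4$, and Theorem~\ref{thm:main} applies with $\eta=c/8$ and $\gamma=c/5$.

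(b) Take $c=1/(16t^2)$ and $n=\lceil8t\Delta+4d/c^2\rceil$. By Hoeffding's inequality, with probability $11/12$ all $2^d$ rectangles have empirical mass within $c$ of their mass. If $\hat F$ is also accurate, then $\hat F\le n/(4t)$ on rectangles of mass at least $1-c$, and $\hat F>n/(4t)$ on those of mass at most $c$. Now apply (a).
\end{proof}

Finally, the following upper bound is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
For all $\eta\in[0,1/2]$ and $\alpha,\delta\in(0,1/2]$, there is an $(\eps,\delta)$-private $(\eta,\eta+\alpha)$-accurate two-stage learner over $X^d$, which always outputs a rectangle, with sample complexity
\[
\tO\left(\frac{(d+\sqrt\eta\,d^{1.5})\log^*|X|}{\eps\,\alpha^{2.5}}\right).
\]
\end{theorem}

\section{Privacy Analysis}\label{sec:privacy}

The proof is a tracing argument in the style of \citet{DSSUV15}. Step (i) below is the multinomial form of an identity that \citet{SU17} proved for the Beta distribution.

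\begin{proof}[Proof of Lemma~\ref{lem:privacy}]
By averaging, we may fix the coins used by the guesses. Write $\langle f,p_e\rangle=\sum_af(a)p_e(a)$. For a record $z=(u,(\sigma_e)_{e\in E_u})$ and an output $o$ of $\MMM$, define
\[
Z(z,o)=\sum_{e\in E_u}\big(f_e(\sigma_e)-\langle f_e,p_e\rangle\big),
\]
where the guesses are computed from $o$ and $p$. Note that $|Z|\le K$. The lemma follows from two statements:
\begin{enumerate}[label=(\roman*)]
\item $\sum_{j=1}^n\Ex[Z(z_j,\MMM(S))]=\kappa\sum_{e\in E}\Ex[\adv_e]$.
\item $\Ex[Z(z_j,\MMM(S))]\le\eps\sqrt K+2\delta K$ for every $j$.
\end{enumerate}

\emph{Proof of (i).} Fix an edge $e=(u,v)$, and condition on $S$, on $\MMM(S)$ and on $(p_{e'})_{e'\ne e}$. This fixes $f_e$. It also fixes the number $r$ of records in group $u$, and their symbols $\sigma_1,\dots,\sigma_r$ on the edge $e$. Given these symbols, everything else that we conditioned on is independent of $p_e$. So, writing $\Ex'$ for the conditional expectation, \eqref{eq:post} gives
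\[
(r+\kappa)\,\Ex'\langle f_e,p_e\rangle=\sum_{j=1}^rf_e(\sigma_j)+\frac\kappa s\sum_af_e(a).
\]
Rearranging,
\[
\Ex'\Big[\sum_{j=1}^r\big(f_e(\sigma_j)-\langle f_e,p_e\rangle\big)\Big]=\kappa\,\Ex'\Big[\langle f_e,p_e\rangle-\frac1s\sum_af_e(a)\Big]=\kappa\,\Ex'[\adv_e].
\]
The sum on the left is the contribution of $e$ to $\sum_jZ(z_j,\MMM(S))$. Take expectations and sum over $e$.

\emph{Proof of (ii).} Condition on $p$. Let $S'$ be obtained from $S$ by replacing $z_j$ with a fresh record, and set $Y=Z(z_j,\MMM(S))$ and $Y'=Z(z_j,\MMM(S'))$. The record $z_j$ is independent of $\MMM(S')$. Hence, given $\MMM(S')$ and the group of $z_j$, the variable $Y'$ is a sum of at most $K$ independent terms, each with mean zero and variance at most $1/4$. Its positive and negative parts therefore satisfy
\[
\Ex[Y'_+]=\Ex[Y'_-]=\tfrac12\Ex|Y'|\le\sqrt K/4 .
\]
For fixed $S$ and $S'$, the positive and negative parts of $Z(z_j,\cdot)$ are functions of the output with values in $[0,K]$. Integrating the privacy inequality over their level sets, and then averaging over $S$ and $S'$, we get
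\[
\Ex[Y_+]\le e^\eps\,\Ex[Y'_+]+\delta K,\qquad\Ex[Y_-]\ge e^{-\eps}\,\Ex[Y'_-]-\delta K .
\]
Thus $\Ex[Y]\le(e^\eps-e^{-\eps})\sqrt K/4+2\delta K\le\eps\sqrt K+2\delta K$, since $\eps\le1$.
\end{proof}

\section{Utility}\label{sec:utility}

In both proofs we fix a task $v\in V$ and construct guesses for the edges in $E_v$, using only those $p_{e'}$ with $e'\notin E_v$. It suffices to show that $\sum_{e\in E_v}\Ex[\adv_e]\ge\gamma N$.

For $e=(u,v)$ and $a\in[s]$, let $D_{e,a}$ be the distribution of a record of group $u$ whose symbol on $e$ is set to $a$, and whose other symbols are drawn as usual. Since $e$ is the only edge in $E_u\cap E_v$, the distribution $D_{e,a}$ depends only on those $p_{e'}$ with $e'\notin E_v$.

\begin{proof}[Proof of Lemma~\ref{lem:learner}]
Map a record $z=(u,(\sigma_e)_{e\in E_u})$ to the point $x(z)\in\{0,1\}^d$ that equals one exactly on the axes $(\chi(e),\sigma_e)$ for $e\in E_u$. Let $P$ be the distribution of $x(z)$ given $p$. Let $(\AAA,\BBB)$ be the learner, and set $\MMM(S)=\AAA(x(z_1),\dots,x(z_n))$. Then $\MMM$ is $(\eps,\delta)$-differentially private.

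Let $Q_v$ be the distribution of $x(z)$ for $z\sim D_{e,a}$, where $e\in E_v$ and $a\in[s]$ are uniform. Define
\[
h_v=\BBB(\MMM(S),Q_v),\qquad f_e(a)=\Pr_{z\sim D_{e,a}}[h_v(x(z))=1]\quad\text{for }e\in E_v .
\]
These are valid guesses, because they use $p$ only through the distributions $D_{e,a}$.

We first show that the pair $(P,Q_v)$ usually has little noise. For $e\in E_v$, let $a_e$ be a most likely symbol under $p_e$. Let $R$ be the rectangle that forces the axis $(\chi(e),a)$ to be zero for all $e\in E_v$ and $a\ne a_e$, and has no other constraints. Consider a record of group $u$, where $e=(u,v)$ is an edge. By \eqref{eq:isolate}, the only color that is used by the record and constrained by $R$ is $\chi(e)$. So its point lies in $R$ if and only if $\sigma_e=a_e$. Since at most $\zeta N$ groups are not adjacent to $v$,
\[
Q_v(R)=\frac1s\le\zeta,\qquad1-P(R)\le\zeta+\frac1N\sum_{e\in E_v}\big(1-p_e(a_e)\big).
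\]
We have $1-p_e(a_e)\le1-\sum_ap_e(a)^2$, whose expectation is at most $\kappa=\zeta$ by \eqref{eq:equal} with $r=1$. Hence $\Ex[\opt(P,Q_v)]\le3\zeta/2$. By Markov's inequality,
\[
\rho:=\Pr_p[\opt(P,Q_v)>\eta]\le3\gamma/16 .
\]

For every $h$ we have $P(h)-Q_v(h)=1-2\,\err_{P,Q_v}(h)\ge-1$. Given $p$, the input of $\AAA$ is distributed as $P^n$. So the accuracy of the learner yields
\[
\Ex[P(h_v)-Q_v(h_v)]\ge2\gamma(1-\rho)-\rho\ge2\gamma-2\rho\ge13\gamma/8 .
\]
On the other hand, using $(1-\zeta)N\le|E_v|\le N$,
\[
P(h_v)\le\zeta+\frac1N\sum_{e\in E_v}\sum_af_e(a)p_e(a),\qquad Q_v(h_v)\ge\frac1N\sum_{e\in E_v}\sum_a\frac{f_e(a)}s .
\]
Subtracting, we conclude that $\sum_{e\in E_v}\Ex[\adv_e]\ge(13\gamma/8-\zeta)N\ge\gamma N$.
\end{proof}

For covers, we attach a secret threshold to every symbol, and encode it by prefixes as in \citet{FX15}. A short list cannot predict the thresholds of symbols that were absent from its input. This lets us recognize the symbols that were present.

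\begin{proof}[Proof of Lemma~\ref{lem:cover}]
For every $e\in E$ and $a\in[s]$, draw an independent uniform $\ell$-bit number $\theta_{e,a}$, called a \emph{secret}. For an $\ell$-bit number $y$ and $t\in[\ell]$, let $y[t]$ be its $t$th most significant bit, and let $y^{(t)}\in X$ be the $\ell$-bit number with bits $y[1],\dots,y[t-1],1,0,\dots,0$. Then $y^{(t)}\le y$ if and only if $y[t]=1$.

For a record $z$ of group $u$ and for $t\in[\ell]$, let $x(z,t)$ be the point that has the value $\theta_{e,\sigma_e}^{(t)}$ on the axis $(\chi(e),\sigma_e)$ for every $e\in E_u$, and is zero elsewhere. Let $P$ be its distribution, given $p$ and $\theta$, for a random record and a uniform $t$. Algorithm $\MMM$ draws independent uniform $t_1,\dots,t_n$, and runs the covering algorithm on the points $x(z_j,t_j)$ to obtain a list $H$. For every fixed $\theta$, it is $(\eps,\delta)$-differentially private. We bound the advantage in expectation over $\theta$. After summing over $v$, we can fix a value of $\theta$ for which the bound holds.

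\emph{The guesses.} Let $R$ be the rectangle that bounds the axis $(\chi(e),a)$ by $\theta_{e,a}$ for all $e\in E_v$ and $a\in[s]$, and has no other constraints. If $z$ belongs to group $u$ and $e=(u,v)$ is an edge, then \eqref{eq:isolate} gives $R(x(z,t))=\theta_{e,\sigma_e}[t]$. So the correlation of a function $h$ with $R$ under $D_{e,a}$ is
\begin{equation}\label{eq:corr}
g^h_e(a)=\frac1\ell\sum_{t=1}^\ell\big(2\theta_{e,a}[t]-1\big)\cdot\Ex_{z\sim D_{e,a}}\big[2h(x(z,t))-1\big]\ \in[-1,1].
\end{equation}
Choose $h\in H$ and symbols $(\hat a_e)_{e\in E_v}$ that maximize $\sum_{e\in E_v}g_e^h(\hat a_e)$, and let $G$ be the maximum. Let $f_e$ be the indicator of $\hat a_e$. For fixed $\theta$, these are valid guesses.

Every $h\in H$ satisfies
\[
1-2\Pr_{x\sim P}[h(x)\ne R(x)]\le\zeta+\frac1N\sum_{e\in E_v}\sum_ap_e(a)g_e^h(a)\le\zeta+\frac GN .
\]
So the covering guarantee gives $\Ex[G]\ge(2\gamma-\zeta)N$.

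\emph{Unseen symbols contribute little.} Call a pair $(e,a)\in E_v\times[s]$ \emph{seen} if some record of $S$ has the symbol $a$ on the edge $e$, and \emph{unseen} otherwise. Condition on $p$, $S$, $t_1,\dots,t_n$ and $H$, and on all secrets except those of the unseen pairs. The remaining secrets do not affect the input of the covering algorithm, so they are still independent and uniform.

Fix $h\in H$ and a set $W$ of unseen pairs, with at most one pair per edge. Reveal the secrets of $W$ one after the other, each from its most significant bit downwards. The expectation in the $t$th term of \eqref{eq:corr} depends only on the first $t-1$ bits of $\theta_{e,a}$, and on distributions and secrets of edges outside $E_v$. Hence $\Sigma_{h,W}=\sum_{(e,a)\in W}g_e^h(a)$ is a sum of at most $N\ell$ martingale differences, each bounded by $1/\ell$ in absolute value. By Hoeffding's lemma, $\Ex[\exp(\tau\Sigma_{h,W})]\le\exp(\tau^2N/(2\ell))$ for all $\tau$. There are at most $2^B(s+1)^N$ choices of $(h,W)$, so the usual maximal inequality gives
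\[
\Ex\Big[\max_{h,W}\Sigma_{h,W}\Big]\le\sqrt{\frac{2N}\ell\big(B+N\ln(s+1)\big)}\le\frac{\gamma N}2 .
\]
Each seen pair $(e,\hat a_e)$ contributes at most $1$ to $G$. Removing the conditioning, we obtain
\begin{equation}\label{eq:seen}
\sum_{e\in E_v}\Pr[(e,\hat a_e)\text{ is seen}]\ge\Ex[G]-\gamma N/2\ge(3\gamma/2-\zeta)N .
\end{equation}

\emph{Seen symbols are likely.} Draw one more symbol $\sigma^*\sim p_e$. By \eqref{eq:equal}, it equals all the symbols of $S$ on the edge $e$, except with probability $\kappa(1+\ln n)=\gamma/8$. Therefore
\[
\Ex[p_e(\hat a_e)]=\Pr[\sigma^*=\hat a_e]\ge\Pr[(e,\hat a_e)\text{ is seen}]-\gamma/8 .
\]
Finally, $\adv_e=p_e(\hat a_e)-1/s$ and $1/s\le\zeta=\gamma/8$. Together with \eqref{eq:seen}, this gives $\sum_{e\in E_v}\Ex[\adv_e]\ge(3\gamma/2-3\gamma/8)N\ge\gamma N$.
\end{proof}

\appendix

\section{Proof of Claim~\ref{claim:graph}}\label{app:graph}

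We adapt the geometric construction of \citet{AMS12}, placing one side of the graph on a sphere as in \citet{Beh46}. Let $\mu=\ln(2/\zeta)>1$, so that $\ln d=\lambda\mu$. Set
\[
L=\lfloor\lambda^{1/5}\rfloor,\qquad m=\Big\lfloor\frac{(\lambda-1)\mu}{\ln(4L+1)}\Big\rfloor,\qquad M=(4L+1)^m .
\]
If $\lambda_0$ is large enough, then $m\ge32L^4\mu$. In particular, $mL^2+1$ and $4L+1$ are both at most $2^m$.

Let $U=\{-L,\dots,L\}^m$. Squared Euclidean norms in $U$ take at most $mL^2+1$ values, so some sphere about the origin contains at least $|U|/2^m$ points of $U$. The number of $w\in\mathbb Z^m$ with $\|w\|^2\le m$ is at most
\[
\sum_{w\in\mathbb Z^m}e^{m-\|w\|^2}=\Big(e\sum_{k\in\mathbb Z}e^{-k^2}\Big)^m\le5^m .
\]
So we can greedily choose a set $V$ of at least $|U|/10^m$ of the points on this sphere, with pairwise squared distances greater than $m$. We regard $U$ and $V$ as disjoint vertex sets, and define
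\[
E=\{(u,v):|\langle u,v\rangle|\le m/4\},\qquad\chi(u,v)=u+v\in\{-2L,\dots,2L\}^m .
\]

(i) For a fixed $v$ and a uniform $u$, the inner product is a sum of $m$ independent mean-zero terms in $[-L^2,L^2]$. By Hoeffding's inequality, $\Pr[(u,v)\notin E]\le2\exp(-m/(32L^4))\le\zeta$.

(ii) If distinct edges satisfy $u+v=u'+v'$, then $v\ne v'$. Since $\|v\|=\|v'\|$,
\[
\langle u',v\rangle=\langle u,v\rangle+\langle v-v',v\rangle=\langle u,v\rangle+\tfrac12\|v-v'\|^2>-\tfrac m4+\tfrac m2 .
\]
Hence $(u',v)\notin E$.

(iii) We have $M\le e^{(\lambda-1)\mu}=d\zeta/2$ and $\lceil1/\zeta\rceil\le2/\zeta$, so $M\lceil1/\zeta\rceil\le d$. Also, $|U|\ge M/2^m$ and $M\ge d^{1-1/\lambda}/(4L+1)$. It follows that $|V|\ge d^{1-1/\lambda}/40^m$. Finally, $4L+1\ge\lambda^{1/5}$ gives $m\le5\ln d/\ln\lambda$, and so $40^m\le d^{19/\ln\lambda}$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

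We use two known $(\eps,\delta)$-differentially private algorithms. Each succeeds with probability $1-\beta$.
\begin{itemize}
\item \emph{Threshold release} (the reduction of \citet{BNSV15}, applied to the interior point algorithm of \citet{CLNSS23}). Given $n$ elements of $X$, it estimates, for all $y\in X$ at once, the number of elements larger than $y$. The additive error is $\eps^{-1}\log^*|X|\cdot\mathrm{polylog}(n,\log^*|X|,1/\beta,1/\delta)$.
\item \emph{Private multiplicative weights} \citep{HR10,GRU12}. Given $n$ elements of a universe $\mathcal U$, it answers a family $\mathcal Q$ of counting queries within $\alpha n$, provided that
\[
n\ge\frac{\sqrt{\log|\mathcal U|}\,\log(|\mathcal Q|/\beta)}{\eps\alpha^2}\cdot\mathrm{polylog}(\log|\mathcal U|,1/\alpha,1/\delta).
\]
\end{itemize}

We grow a rectangle $R_b$ inside the optimal one, and delete points that exceed it on many axes. This reduces the sensitivity in rounds, in the spirit of \citet{KLSU19}. We then discretize as in \citet{BNS13}. It suffices to obtain error $\eta+O(\alpha)$, as $\alpha$ can be rescaled. Let
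\[
T=\lceil\log_2d\rceil+1,\quad w=(4\eta+1/d)\,n,\quad k=\min\{d,\ T(4\eta d+1)/\alpha\},\quad k_t=\max\{k,\ d/2^{t-1}\}.
\]
Then $k_1=d$, $k_T=k\ge1$, and $k_{t+1}\ge k_t/2$.

In round $t$, each call to threshold release has failure probability $\alpha/(Td)$. Its privacy parameters are chosen so that any set of at most $2k_t$ calls is $(\eps/(2T),\delta/(2T))$-differentially private. By advanced composition \citep{DRV10}, this can be done with error at most $\Delta\sqrt{k_t}$ per call, where $\Delta=\tO(\log^*|X|/\eps)$.

\paragraph{The algorithm.} The first stage starts with $b=(0,\dots,0)$ and proceeds as follows.
\begin{enumerate}
\item For $t=1,\dots,T$:
\begin{enumerate}
\item Delete every point $x$ that has $x_i>b_i$ on more than $k_t$ axes.
\item For every axis $i$, run threshold release on $n$ values. A point $x$ contributes $x_i$ if it is undeleted and $x_i>b_i$, and contributes $0$ otherwise. For each $y\ge b_i$, this gives an estimate $\hat F_i(y)$ of the number $F_i(y)$ of undeleted points with $x_i>y$.
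\item If $t<T$, replace each $b_i$ by the least $y\ge b_i$ with $\hat F_i(y)\le w+\Delta\sqrt{k_t}$, or by $\max X$ if there is none.
\end{enumerate}
\item Clip each final $\hat F_i$ to $[0,n]$ and replace it by its running minimum. As $F_i$ is non-increasing, this does not increase the error. Let $\Gamma_i$ consist of $b_i$ and of all $y>b_i$ at which $\lfloor d\hat F_i(y)/(\alpha n)\rfloor$ is smaller than at $y-1$. Then $|\Gamma_i|\le d/\alpha+1$. Let $\Gamma=\prod_i\Gamma_i$.
\item Encode every undeleted point $x$ by the vector $(|\{y\in\Gamma_i:y<x_i\}|)_{i\in[d]}$, and every deleted point by zero. Run private multiplicative weights on the codes, with parameters $(\eps/2,\delta/2)$ and failure probability $\alpha$. For every $q\in\Gamma$, publish the resulting estimate $\phi(q)$ of the fraction of the $n$ points that are undeleted and outside $R_q$.
\end{enumerate}
The second stage outputs $R_q$ for a $q\in\Gamma$ that minimizes $\phi(q)+Q(R_q)$.

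The codes in Step 3 have at most $k$ nonzero entries. So $\log|\mathcal U|=\tO(k)$ and $\log|\mathcal Q|=\tO(d)$, and this step needs $n\ge\tO(d\sqrt k/(\eps\alpha^2))$. We also require $n\ge4Td\Delta\sqrt k/\alpha$, and $n\ge Cd\log(1/\alpha)/\alpha^2$ for a large constant $C$. The stated sample complexity meets all three requirements.

\paragraph{Privacy.} Given the earlier outputs, whether a point is deleted depends only on that point. So replacing one point changes the inputs of at most $2k_t$ calls in round $t$, each in one entry, and it changes at most one code in Step 3. By composition over the rounds and Step 3, the first stage is $(\eps,\delta)$-differentially private.

\paragraph{Utility.} Let $R_{q^*}$ be an optimal rectangle, so that $1-P(R_{q^*})\le2\eta$. The following events hold together with probability $1-O(\alpha)$, and we assume them from now on.
\begin{itemize}
\item All subroutines succeed.
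\item At most $w$ sample points lie outside $R_{q^*}$ (by the Chernoff bound).
\item Every rectangle has empirical mass within $\alpha$ of its mass under $P$ (by the VC theorem).
\end{itemize}

We have $b\le q^*$ throughout, by induction: since $F_i(q_i^*)\le w$, the value $q_i^*$ qualifies in Step 1(c). After that step, $F_i(b_i)\le w+2\Delta\sqrt{k_t}$ for every $i$. Nothing is deleted in round $1$, and nothing is ever deleted if $k=d$. Otherwise, the number of points deleted in round $t+1$ is at most
\[
\frac{d\,(w+2\Delta\sqrt{k_t})}{k_{t+1}}\le\frac{dw}k+4d\Delta\le\frac{2\alpha n}T .
\]
So at most $2\alpha n$ points are deleted overall, and $|\phi(q)-(1-P(R_q))|\le4\alpha$ for every $q\in\Gamma$.

Round every coordinate of $q^*$ down to $\Gamma_i$, obtaining $\tilde q\in\Gamma$. This is possible because $b\le q^*$. For every axis,
\[
F_i(\tilde q_i)-F_i(q^*_i)\le\alpha n/d+2\Delta\sqrt k\le3\alpha n/d .
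\]
Counting the deleted points as well, at most $5\alpha n$ sample points lie in $R_{q^*}\setminus R_{\tilde q}$. Hence $P(R_{\tilde q})\ge P(R_{q^*})-7\alpha$. Also $Q(R_{\tilde q})\le Q(R_{q^*})$, since $R_{\tilde q}\subseteq R_{q^*}$. The rectangle chosen by the second stage therefore has error at most $\opt(P,Q)+O(\alpha)$. The failure events add $O(\alpha)$ to the expected error. \qed

\begin{remark}
With $T=1$ and $k=d$, the corner $b$ stays at the origin, and the rounding argument applies to every rectangle. Steps 1 and 2 then publish the list $\{R_q:q\in\Gamma\}$. This is a covering algorithm with error $O(\alpha)$ and $B=O(d\log(d/\alpha))$, and for constant $\alpha$ and $\eps$ it uses $\tO(d^{1.5}\log^*|X|)$ points. So the second alternative in Theorem~\ref{thm:cover} is attained.
\end{remark}

\end{document}
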